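# Mesh-independent transition to quadratic convergence of a filter-SQP method for randomly tilted problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variant of Ulbrich's Lagrangian filter-SQP method is shown to reach its quadratically convergent phase within a number of iterations that is bounded independently of the starting point, the restoration procedure and the dimension. The method uses exact Hessians and global solutions of the trust-region subproblems. We assume bounded iterates, successful restoration, a constraint qualification of linear independence type, and a nondegeneracy condition at a single length scale. When the nonconvexity has finite rank, the last condition holds with high probability after a small random linear perturbation (tilt) of the objective.

This yields a global mesh-independence principle for a class of semilinear elliptic control problems with bounded admissible sets and pointwise control or state constraints. On each Galerkin space, with probability at least $1-\alpha$ over a tilt of size $\tau$ in $p$ fixed directions, every run is within $\varepsilon$ of a strict local minimizer of the tilted problem after $K(\alpha\tau^p)^{-14}+\log_2\log_2(1/\varepsilon)$ iterations. The constants $K$ and $p$ do not depend on the space. No second order sufficient condition, strict complementarity or convergence of the iterates is assumed.

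**Key words.** nonlinear programming, filter, SQP, quadratic convergence, mesh independence, smoothed analysis

## 1. Introduction

The subject of this paper is the time that a trust-region filter-SQP method spends before its fast local convergence begins. We study the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in C,\tag{P}$$

where $f:H\to\mathbb R$ and $c:H\to Z$ are smooth, $H$ and $Z$ are real Hilbert spaces, and $C\subset H$ is closed and convex. Nonlinear inequalities are included through slack variables. We write $\mathcal M$ for the feasible set, $A(x)=c'(x)$, and $\ell(x,y)=f(x)+\langle y,c(x)\rangle$.

Filters were introduced by Fletcher and Leyffer [12], and global convergence was established in [11, 13]. Ulbrich [24] showed that the Maratos effect disappears, without second order corrections, if the filter contains the Lagrangian in place of the objective. His global and local theorems do not meet, however. The first provides one accumulation point, which is a Karush–Kuhn–Tucker point or violates a constraint qualification. The second assumes that the whole sequence converges to a point with linear independence, strict complementarity and the second order sufficient condition (SOSC). It gives no bound on the iteration at which full steps begin, and its proof depends on the least infeasibility that earlier iterations have left in the filter.

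Later transition results, such as [3, 16, 20, 25], are also asymptotic and presuppose SOSC. Bolte and Pauwels [4] prove convergence of the iterates of penalty SQP methods on semialgebraic problems without SOSC, at linear or sublinear rates. Worst-case bounds such as those of Dimou and O'Neill [8] are polynomial in $1/\varepsilon$. For feasible trust-region methods on manifolds, Goyens and Royer [17] obtain a constant plus $O(\log\log(1/\varepsilon))$ by assuming a quantitative strict saddle property in the sense of [14]. In finite dimensions nondegeneracy is generic [22], but genericity gives no control of the constants when a discretization is refined.

The same gap appears in optimal control. The mesh-independence principles for Newton-type methods [1, 9, 18] apply near a solution that is assumed to be regular. The recent SQP analysis of Casas and Mateos [6] is also local, and assumes SOSC and strict complementarity.

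We close this gap for a variant of the method in [24] applied to randomly tilted problems.

- Theorem 1 bounds the length of the global phase by a polynomial in two nondegeneracy parameters. It needs bounded iterates, successful restoration and a constraint qualification. The bound does not involve the dimension, and restoration may return any acceptable point.
- Proposition 1 shows that a random tilt supplies these parameters whenever the objective becomes strongly convex after adding a quadratic form of finite rank.
- Theorem 2 is the mesh-independence principle stated in the abstract.
- Theorem 3 treats nonlinear programs with a compact feasible set and linearly independent active gradients. For almost every tilt, every bounded run with successful restoration converges q-quadratically to a strict local minimizer.

The two parts fit together because Theorem 1 needs nondegeneracy at only one length scale, and at any one scale the probability of degeneracy has a bound that does not depend on that scale.

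As in [13], the possibly nonconvex subproblems are solved globally, and we count subproblems rather than arithmetic operations. The exceptional set of tilts may depend on the mesh, although the bound on its measure does not. Some tilt or nondegeneracy assumption is necessary, since the method converges only linearly for $f(x)=x^4$.

Section 2 states the algorithm, and section 3 proves the deterministic bound. Section 4 analyzes random tilts. Section 5 contains the two applications.

## 2. A trust-region filter-SQP algorithm

Let $Y:C\to Z$ be a multiplier function, and put

$$h(x)=\|c(x)\|,\qquad \theta(x)=h(x)^2,\qquad \Lambda(x)=\ell(x,Y(x)),\qquad B(x)=\nabla_{xx}\ell(x,Y(x)).$$

A filter $\mathcal F$ is a finite set of pairs $(\theta_j,\ell_j)$. As in [24], a point $x$ is *acceptable* to $\mathcal F$ if every pair satisfies

$$\theta(x)\le\beta\theta_j\quad\text{or}\quad\Lambda(x)+\gamma\theta(x)\le\ell_j.\tag{1}$$

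Deleting dominated pairs does not change this condition, so we keep all pairs. For an iterate $x_k$ we write $\theta_k=\theta(x_k)$ and $\ell_k=\Lambda(x_k)$.

A step $s$ is *admissible* at $x$ if $c(x)+A(x)s=0$ and $x+s\in C$. The subproblem $\mathrm{QP}(x,\Delta)$ is

$$\min\ \langle\nabla f(x),s\rangle+\tfrac12\langle B(x)s,s\rangle\quad\text{over admissible } s \text{ with } \|s\|\le\Delta.$$

It is *compatible* if it has a feasible point and

$$h(x)\le\kappa_\Delta\Delta^{1+\xi}.\tag{2}$$

The predicted and actual reductions are those of [24]:

$$\operatorname{pred}(s)=\langle Y(x),c(x)\rangle-\langle\nabla f(x),s\rangle-\tfrac12\langle B(x)s,s\rangle,\qquad \operatorname{ared}(s)=\Lambda(x)-\Lambda(x+s).$$

Thus a global solution of the subproblem maximizes pred. We depart from Algorithm 2 of [24] in three ways.

**Modification 1.** The trust region uses the norm of $H$, and the constraint $x\in C$ is kept exactly. Hence $\theta$ needs no complementarity term.

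**Modification 2.** Sufficient decrease is required when $\operatorname{pred}(s)>\kappa_\theta\theta(x)$. The threshold in [24] is $\kappa_\theta\theta^{\psi/2}$ with $\psi\le1$. The lower threshold, familiar from [11], keeps almost feasible points out of the filter unless they are near a minimizer.

**Modification 3.** The quantity

$$\pi(s)=\max\{\operatorname{pred}(s),\ \kappa_\theta\theta(x)\}\tag{3}$$

limits the length of the step and determines the next radius. This excludes long steps that achieve almost nothing. Decrease tests involving a power of $\|s\|$ appear in [7], and radii tending to zero in [10].

**Algorithm 1.** Let $0<\gamma<\beta<1$, $0<\sigma<1$, $0<\xi<1/2$, $0<\Delta_{\min}\le1$ and $\kappa_\theta,\kappa_\Delta,\theta_{\max}>0$.

0. Set $k=0$ and $\mathcal F=\{(\theta_{\max},-\infty)\}$.
1. *Restoration.* Find any $x_k\in C$ acceptable to $\mathcal F$ and any $\Delta\in[\Delta_{\min},1]$ for which $\mathrm{QP}(x_k,\Delta)$ is compatible.
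2. If $\mathrm{QP}(x_k,\Delta)$ is incompatible, add $(\theta_k,\ell_k)$ to $\mathcal F$, increase $k$ by one and go to 1. Otherwise compute a global solution $s$.
3. If $\pi(s)=0$, stop.
4. Halve $\Delta$ and return to 2 if any of the following holds:
   - $\|s\|^{5/2}>\pi(s)$;
   - $x_k+s$ is not acceptable to $\mathcal F\cup\{(\theta_k,\ell_k)\}$;
   - $\operatorname{pred}(s)>\kappa_\theta\theta_k$ and $\operatorname{ared}(s)<\sigma\operatorname{pred}(s)$.
5. If $\operatorname{pred}(s)\le\kappa_\theta\theta_k$, add $(\theta_k,\ell_k)$ to $\mathcal F$.
6. Set $x_{k+1}=x_k+s$, $\pi_k=\pi(s)$ and $\Delta=\min\{1,\pi_k^{1/3}\}$. Increase $k$ by one and go to 2.

A *run* is an execution in which step 1 never fails. If it stops in step 3, we continue the sequence of iterates by its last element.

**Assumptions (A1)–(A3).** There are a constant $L\ge1$, a set $X\subset C$, and an open set $\Omega$ containing the closed unit ball about each point of $X$, with the following properties.

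**(A1)** On $\Omega$, the functions $f$, $c$ and their first two derivatives are bounded in norm by $L$, and the second derivatives are $L$-Lipschitz. Moreover, $\|Y\|\le L$ on $C\cap\Omega$.

**(A2)** On $T=\{x\in C\cap\Omega:h(x)\le1/L\}$ the function $Y$ is $L$-Lipschitz. For each $x\in T$ there is a linear map $R(x):Z\to H$ with

$$A(x)R(x)=I,\qquad\|R(x)\|\le L,\qquad Y(x)=-R(x)^*\nabla f(x),$$

such that $z+R(x)w\in C$ whenever $z\in C$, $\|z-x\|\le1/L$ and $\|w\|\le1/L$.

**(A3)** All iterates lie in $X$, and every compatible subproblem has a global solution.

Assumption (A2) says that the equations can be solved for variables that $C$ does not restrict locally. Section 5 verifies it in both applications. The assumptions remain valid when $L$ is increased.

## 3. Transition to fast local convergence

### 3.1. Nondegeneracy at one scale

Let $0<\mu\le1$ and $r>0$.

**Assumption (A4).** For every $x\in\mathcal M\cap\Omega$ there is $\bar x\in\mathcal M$ with $\|\bar x-x\|\le Lr$ such that

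$$f(\bar x)\le f(x)-\mu r^2\tag{4a}$$

or

$$f(z)\ge f(\bar x)+\mu\|z-\bar x\|^2\quad\text{for all } z\in\mathcal M \text{ with } \|z-x\|\le4r.\tag{4b}$$

Only values of $f$ at feasible points occur in this condition. We call $\bar x\in\mathcal M$ a *$(\mu,r)$-minimizer* if

$$f(z)\ge f(\bar x)+\mu\|z-\bar x\|^2\quad\text{for all } z\in\mathcal M \text{ with } \|z-\bar x\|\le3r.\tag{5}$$

**Theorem 1.** *There are constants $c_0,K_0>0$ and $K_1\ge1$, depending only on $L$ and the parameters of Algorithm 1, with the following property. Let (A1)–(A4) hold with $r\le c_0\mu^2$. Then every run has an index $k_0\le K_0r^{-7}$ and a $(\mu,r)$-minimizer $\bar x$ such that, for all $k\ge k_0$,*

$$\|x_{k+1}-\bar x\|\le\frac{K_1}{\mu}\|x_k-\bar x\|^2,\qquad\|x_k-\bar x\|\le2^{-2^{k-k_0}}.\tag{6}$$

*Iterations $0,\dots,k_0$ examine at most $K_0r^{-7}$ subproblems. Every later iteration solves one subproblem, and either stops at $\bar x$ or accepts its solution, which lies strictly inside the trust region.*

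The proof follows four lemmas. In this section $K$ denotes positive constants that depend only on $L$ and the parameters, and that may change from line to line. We assume $r\le c_0\mu^2$ and decrease $c_0$ finitely often. In this way $Kr^{1/2}/\mu$, $Kr/\mu$ and $Kr^b$, for any fixed $b>0$, can be made as small as required.

### 3.2. The subproblem as a change of variables

After a change of variables close to the identity, the subproblem has locally the same feasible set as (P), and its objective has an error of third order. Put $\rho=1/(8L^2)$.

**Lemma 1.** *Let $x\in X$ and $h(x)\le\rho/L$. There are maps $S$ and $E$ on the ball $\|d\|\le2\rho$, with values in $H$ and $\mathbb R$, such that the following holds.*

*(a) $\|S(d)-d\|\le L^2\|d\|^2/2\le\|d\|/8$. Every $s$ with $\|s\|\le\rho$ equals $S(d)$ for some $d$ with $\|d\|\le2\|s\|$.*

*(b) $|E(d)|\le K\|d\|^3$ and $\|E'(d)\|\le K\|d\|^2$. The step $S(d)$ is admissible if and only if $x+d\in\mathcal M$, and then*

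$$\operatorname{pred}(S(d))=\Lambda(x)-f(x+d)+E(d).$$

*(c) Every admissible $s$ with $\|s\|\le\rho$ satisfies $h(x+s)\le L\|s\|^2/2$ and $|\operatorname{ared}(s)-\operatorname{pred}(s)|\le K\|s\|^3$.*

*(d) There is an admissible step of norm at most $Lh(x)$. There is also a point $P(x)\in\mathcal M$ with $\|P(x)-x\|\le2Lh(x)$ and $|f(P(x))-\Lambda(x)|\le K\theta(x)$.*

*Proof.* We omit the argument $x$ of $A$, $B$ and $R$, and set

$$y=Y(x),\qquad g=\nabla_x\ell(x,y),\qquad m(s)=\langle g,s\rangle+\tfrac12\langle Bs,s\rangle.$$

By (A2), $R^*g=0$. For admissible $s$ we have $\operatorname{pred}(s)=-m(s)$. Define

$$n(d)=c(x+d)-c(x)-Ad,\qquad S(d)=d+Rn(d),$$

$$E(d)=\ell(x+d,y)-\ell(x,y)-m(S(d)).$$

Then $\|n(d)\|\le L\|d\|^2/2$ and $\|n'(d)\|\le L\|d\|$. This gives the first claim of (a). It also shows that $d\mapsto s-Rn(d)$ is a contraction of the closed ball of radius $2\|s\|$ into itself, which gives the second.

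We have $c(x)+AS(d)=c(x+d)$. The last part of (A2), used with $w=\pm n(d)$, shows that $x+d\in C$ if and only if $x+S(d)\in C$. This proves the equivalence in (b). The formula for pred follows because $\ell(\cdot,y)=f$ on $\mathcal M$. Since $R^*g=0$,

$$E'(d)v=\langle\nabla_x\ell(x+d,y)-g-Bd,\,v\rangle-\langle BRn(d),v\rangle-\langle BS(d),Rn'(d)v\rangle.$$

Each term is bounded by $K\|d\|^2\|v\|$, and $E(0)=0$. This completes (b).

In (c) we have $c(x+s)=n(s)$, so $x+s\in T$. Taylor's theorem and the Lipschitz continuity of $Y$ give

$$\Lambda(x+s)=\ell(x+s,y)+\langle Y(x+s)-y,n(s)\rangle=\Lambda(x)+m(s)+O(\|s\|^3).$$

For (d), the step $s^n=-Rc(x)$ is admissible by (A2). It satisfies $\|s^n\|\le Lh(x)\le\rho$ and $|m(s^n)|\le K\theta(x)$. Write $s^n=S(d)$ as in (a), put $P(x)=x+d$, and apply (b). $\square$

We set $\hat r=4Lr$ and call a filter entry *coarse* if $\kappa_\theta\theta_j>r^3$. For small $c_0$ the initial entry is coarse, $\hat r\le\min\{\rho,\Delta_{\min}\}$, and Lemma 1(c) gives

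$$\kappa_\theta\theta(x+s)\le\beta r^3\quad\text{for every admissible } s \text{ with } \|s\|\le\hat r.\tag{7}$$

Coarse entries therefore cannot reject such steps.

### 3.3. Steps near a minimizer

Quadratic convergence of the local SQP iteration without strict complementarity goes back to Bonnans [5]. We need a version with explicit dependence on $\mu$ that also covers the tests in step 4.

**Lemma 2.** *Let $x\in X$, let $\bar x$ be a $(\mu,r)$-minimizer with $e=\|x-\bar x\|\le r/4$, and let $\Delta\ge2e$. Then $\mathrm{QP}(x,\Delta)$ has a feasible point. If $s$ is a global solution with $\|s\|\le r$, then $x_+=x+s$ satisfies*

$$\|x_+-\bar x\|\le K_1e^2/\mu\le e/2,\qquad\|s\|\le3e/2,\qquad h(x_+)\le2Le^2,\tag{8}$$

$$|\operatorname{pred}(s)-\Lambda(x)+f(\bar x)|\le Ke^3,\qquad|\Lambda(x_+)-f(\bar x)|\le Ke^3,\tag{9}$$

$$\mu e^2\le K\pi(s),\qquad(2e)^{5/2}\le\pi(s),\tag{10}$$

$$\operatorname{pred}(s)\le\kappa_\theta\theta(x)\ \Longrightarrow\ 2Le^2\le\sqrt\beta\,h(x).\tag{11}$$

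*The step passes step 4 whenever $x_+$ is acceptable to $\mathcal F$.*

*Proof.* Lemma 1 applies because $h(x)\le Le$. With $\bar d=\bar x-x$, the step $S(\bar d)$ is admissible and has norm at most $9e/8\le\Delta$.

Write $s=S(d)$ with $\|d\|\le2r$. Then $z=x+d$ is feasible, and $t=\|z-\bar x\|\le3r$. Since $\operatorname{pred}(s)\ge\operatorname{pred}(S(\bar d))$, Lemma 1(b) and (5) give

$$\mu t^2\le f(z)-f(\bar x)\le E(d)-E(\bar d)\le K(e+t)^2t.$$

We use $(e+t)^2\le2e^2+6rt$ and absorb the second term. This yields $t\le Ke^2/\mu\le e$. Hence $\|d\|\le2e$ and $0\le f(z)-f(\bar x)\le Ke^3$. Parts (a) and (c) of Lemma 1 now give (8), where we choose $c_0$ so that $K_1r/\mu\le1$. Parts (b) and (c) give (9).

If $e\le4Lh(x)$, then $e^2\le16L^2\theta(x)\le K\pi(s)$. Otherwise Lemma 1(d) gives $e/2\le\|P(x)-\bar x\|\le3e/2$, and therefore

$$\tfrac14\mu e^2\le f(P(x))-f(\bar x)\le\operatorname{pred}(s)+K\theta(x)+Ke^3\le K\pi(s)+\tfrac18\mu e^2.$$

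In both cases the first inequality of (10) holds. The second follows because $Ke^{1/2}/\mu\le1$. In particular, $\|s\|^{5/2}\le\pi(s)$.

Suppose that $\operatorname{pred}(s)\le\kappa_\theta\theta(x)$. Then (10) gives

$$2Le^2\le Kh(x)^2/\mu\le(Kr/\mu)\,h(x).$$

This proves (11), and (8) yields $\theta(x_+)\le\beta\theta(x)$.

Suppose instead that $\operatorname{pred}(s)>\kappa_\theta\theta(x)$. Then $\operatorname{pred}(s)\ge\mu e^2/K$, and $\theta(x_+)\le4L^2e^4$. Hence

$$\operatorname{ared}(s)\ge\operatorname{pred}(s)-Ke^3\ge\sigma\operatorname{pred}(s)\ge\gamma\theta(x_+).$$

In either case the decrease test does not reject $s$, and $x_+$ is acceptable to the pair $(\theta(x),\Lambda(x))$. $\square$

One step near a minimizer with a small value of $\pi$ decides the rest of the run.

**Lemma 3.** *Suppose that all filter entries are coarse at the start of iteration $k$, and that $\|x_k-\bar x\|\le r/4$ for a $(\mu,r)$-minimizer $\bar x$. Suppose also that this iteration accepts a step at a radius $\Delta>r/2$, with $\pi_k\le r^3$. Then (6) and the last assertion of Theorem 1 hold with $k_0=k$.*

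*Proof.* Write $e_j=\|x_j-\bar x\|$. The accepted step has norm at most $\pi_k^{2/5}\le r$, so Lemma 2 applies to it. Assume inductively that Lemma 2 applies to the accepted steps of iterations $k,\dots,j$ and that $0<\pi_j\le r^3$.

Iteration $j+1$ begins with $\Delta=\pi_j^{1/3}\le r$. By (10) and (8),

$$\Delta\ge(2e_j)^{5/6}\ge2e_j\ge4e_{j+1},\qquad h(x_{j+1})\le L\Delta^2/2\le\kappa_\Delta\Delta^{1+\xi}.$$

Thus the subproblem is compatible, and Lemma 2 applies to its solution $s$. In particular $\|s\|<\Delta$. If $\pi(s)=0$, then (10) shows that the algorithm stops at $\bar x$.

Otherwise we check the filter. The entries present before iteration $k$ accept $x_{j+1}+s$ by (7). An entry added in an iteration $i$ with $k\le i\le j$ accepts it because (8) and (11) give

$$h(x_{j+1}+s)\le2Le_{j+1}^2\le2Le_i^2\le\sqrt\beta\,h(x_i).$$

Hence $s$ is accepted. Applying (9) to iterations $j$ and $j+1$ gives $\operatorname{pred}(s)\le Ke_j^3$, and (8) gives $\theta_{j+1}\le Ke_j^4$. By (10),

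$$\pi_{j+1}\le Ke_j^3\le(Kr/\mu)\,\pi_j\le\pi_j.$$

This completes the induction. By (8), the numbers $K_1e_j/\mu$ start below $1/2$, and each is at most the square of its predecessor. Since $K_1\ge\mu$, this proves (6). $\square$

### 3.4. Proof of the transition theorem

Let $\Delta_k^0$ be the first radius tried in iteration $k$. We call this iteration *prepared* if all filter entries are coarse at its start and one of the following holds:

- $\Delta_k^0\ge\hat r$;
- $\Delta_k^0\ge r$, and $x_k$ is within $r/4$ of a $(\mu,r)$-minimizer.

Iteration 0 is prepared.

**Lemma 4.** *A prepared iteration $k$ examines at most $K\log(1/r)$ subproblems and has one of the following outcomes.*

*(i) It adds a coarse entry to the filter.*

*(ii) It adds no entry, and $\ell_{k+1}\le\ell_k-\sigma r^3$.*

*(iii) It stops at a $(\mu,r)$-minimizer or satisfies the hypotheses of Lemma 3.*

*Unless (iii) occurs, iteration $k+1$ is prepared.*

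*Proof. Case 1: $\kappa_\theta\theta_k>\hat r^3$.* Condition (2) fails after at most $K\log(1/r)$ halvings. If restoration is called, a coarse entry is added and the next radius is at least $\Delta_{\min}\ge\hat r$. If a step is accepted, then $\pi_k>\hat r^3$, so (i) or (ii) holds and the next radius is at least $\hat r$.

In the remaining cases $\kappa_\theta\theta_k\le\hat r^3$, so $h(x_k)\le Kr^{3/2}$. By Lemma 1(d) and $\xi<1/2$, all subproblems with $\Delta>r/2$ are compatible, and $\|P(x_k)-x_k\|\le r/8$.

*Case 2: no $(\mu,r)$-minimizer lies within $r/4$ of $x_k$.* Then $\Delta_k^0\ge\hat r$. Apply (A4) at $P(x_k)$ and let $\bar x$ be the resulting point. If (4b) holds, then $\|\bar x-P(x_k)\|>r/8$, since otherwise $\bar x$ would be a $(\mu,r)$-minimizer within $r/4$ of $x_k$. Taking $z=P(x_k)$ in (4b), we see that both alternatives imply

$$f(\bar x)\le f(P(x_k))-\mu r^2/64.$$

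The admissible step $S(\bar x-x_k)$ has norm at most $\frac98(Lr+r/8)<\hat r/2$. By Lemma 1(b) and (d), the solution for any radius $\Delta>\hat r/2$ therefore satisfies

$$\operatorname{pred}(s)\ge\mu r^2/64-Kr^3\ge\mu r^2/128>\hat r^{5/2}\ge\hat r^3\ge\kappa_\theta\theta_k.$$

Unless a step is accepted earlier, halving reaches a radius in $(\hat r/2,\hat r]$. There the length test is passed, (7) applies, and Lemma 1(c) gives

$$\operatorname{ared}(s)\ge\sigma\operatorname{pred}(s)\ge\gamma\theta(x_k+s).$$

So a step is accepted at some radius above $\hat r/2$. Outcome (ii) holds, and the next radius is at least $\hat r$.

*Case 3: a $(\mu,r)$-minimizer $\bar x$ lies within $r/4$ of $x_k$.* By Lemma 2 and (7), the iteration ends at the latest when the radius reaches $(r/2,r]$. If it stops in step 3, then $s=0$ is also a global solution, and (10) gives $x_k=\bar x$. Otherwise let $s$ be the accepted step.

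If $\|s\|>r$, the length test gives $\pi_k>r^{5/2}>\hat r^3\ge\kappa_\theta\theta_k$. Then (ii) holds and the next radius is at least $\hat r$.

If $\|s\|\le r$ and $\pi_k>r^3$, then (i) or (ii) holds, the next radius exceeds $r$, and $\|x_{k+1}-\bar x\|\le r/4$ by Lemma 2.

If $\|s\|\le r$ and $\pi_k\le r^3$, then (iii) holds. $\square$

**Proof of Theorem 1.** We count the iterations before the first outcome (iii). All of them are prepared, and $|\ell_k|\le2L^2$.

Every iterate is acceptable to all earlier entries, so $\theta_k\le\beta\theta_{\max}$. The $\theta$-values of the coarse entries lie in at most $K\log(1/r)$ intervals $(\beta^{q+1}\theta_{\max},\beta^q\theta_{\max}]$. If the entries of iterations $i<j$ lie in the same interval, then $\theta_j>\beta\theta_i$, and (1) gives

$$\ell_j\le\ell_i-\gamma r^3/\kappa_\theta.$$

Thus outcome (i) occurs at most $Kr^{-3}\log(1/r)$ times.

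A string of consecutive outcomes (ii) has length at most $4L^2/(\sigma r^3)$. Consequently (iii) occurs within $Kr^{-6}\log(1/r)$ iterations. These examine at most $Kr^{-6}\log^2(1/r)\le K_0r^{-7}$ subproblems. Lemma 3 completes the proof. $\square$

*Remark 1.* The proof uses (A4) only at the points $P(x_k)$ in Case 2. Under (A1)–(A3) alone, take $r\le c_0$ and $\mu=(r/c_0)^{1/2}$. If a run does not satisfy the conclusion of Theorem 1, then within $K_0r^{-7}$ iterations it produces an iterate with $h(x_k)\le Kr^{3/2}$ such that

$$f(z)\ge f(P(x_k))-Kr^{5/2}\quad\text{for all } z\in\mathcal M \text{ with } \|z-P(x_k)\|\le Lr.$$

The modified method therefore retains a global guarantee on degenerate problems.

## 4. Nondegeneracy after a random tilt

We now show that the alternative in (A4) is typical, in the spirit of smoothed analysis [21]. The Euclidean norm on $\mathbb R^p$ is denoted by $|\cdot|$.

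**Proposition 1.** *Let $U$ be a Hilbert space, and let $\Pi:U\to\mathbb R^p$ be linear with $\|\Pi\|\le1$. Let $J:U\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous, with $\|u\|\le M$ on its domain. Assume that $J+\frac\kappa2|\Pi\,\cdot\,|^2$ is strongly convex with modulus $\nu>0$, and put $J_a(u)=J(u)-a^T\Pi u$.*

*There is $K_2\ge1$, depending only on $p,M,\kappa,\nu$, with the following property. For all $\eta,\delta\in(0,1]$ there is a set $\mathcal E$ of Lebesgue measure at most $K_2\eta$ such that, for every $a\in[-1,1]^p\setminus\mathcal E$ and every $u\in\operatorname{dom}J$, some $\bar u\in\operatorname{dom}J$ with $\|\bar u-u\|\le K_2\delta$ satisfies*

$$J_a(\bar u)\le J_a(u)-\frac{\eta}{K_2}\delta^2\tag{12a}$$

*or*

$$J_a(z)\ge J_a(\bar u)+\frac{\eta}{K_2}\|z-\bar u\|^2\quad\text{whenever } \|z-u\|\le\delta.\tag{12b}$$

The bound on the measure does not depend on $\delta$. This will let us choose the scale $r$ after $\mu$, as Theorem 1 requires.

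The proof passes to $\mathbb R^p$ by Toland's duality [23] and then uses the following lemma. The lemma is a quantitative form of the almost everywhere twice differentiability of convex functions, and a continuous counterpart of isolation lemmas such as that in [2].

**Lemma 5.** *Let $\Phi:\mathbb R^p\to\mathbb R$ have a Lipschitz gradient with constant $L_\Phi\ge1$. Put $\Phi_a(v)=\Phi(v)-a^Tv$, let $Q$ be a closed ball of radius $2\delta$, and let $0<\eta\le1$. For all $a$ outside a set of measure at most $96p^2(16L_\Phi)^{p-1}\eta\delta^p$, there is $\bar v\in Q$ with*

$$\Phi_a(v)\ge\Phi_a(\bar v)+\eta|v-\bar v|^2\quad\text{for all } v\in Q.\tag{13}$$

*Proof.* After a translation, $Q$ has center $0$. Let $\bar v$ minimize $\Phi_a$ on $Q$.

Suppose first that $|a-\nabla\Phi(0)|\ge8L_\Phi\delta$. Then $|\nabla\Phi_a(\bar v)|\ge6L_\Phi\delta$. Hence $\bar v$ lies on the boundary of $Q$, and $\nabla\Phi_a(\bar v)=-\lambda\bar v$ with $\lambda\ge3L_\Phi$. For $v\in Q$ we have $-2\bar v^T(v-\bar v)\ge|v-\bar v|^2$, so

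$$\Phi_a(v)-\Phi_a(\bar v)\ge\tfrac12(\lambda-L_\Phi)|v-\bar v|^2.$$

This gives (13). The remaining vectors $a$ lie in a cube of side $16L_\Phi\delta$.

The function $\Gamma(a)=\max_{v\in Q}(a^Tv-\Phi(v))$ is convex and $2\delta$-Lipschitz. On each line parallel to the coordinate vector $e_j$, its second derivative is a nonnegative measure $\omega$ of mass at most $4\delta$. For $t>0$, the second difference

$$D_j(a,t)=\Gamma(a+te_j)+\Gamma(a-te_j)-2\Gamma(a)$$

is at most $t$ times the $\omega$-measure of the open interval of half-length $t$ about $a$.

By the maximal inequality [19, Thm. 7.4], the set on which the centered maximal function of $\omega$ exceeds $\lambda$ has length at most $3\omega(\mathbb R)/\lambda$. Take $\lambda=1/(8p\eta)$. On each such line, the points at which

$$D_j(a,t)>t^2/(4p\eta)\quad\text{for some } t>0$$

then have length at most $96p\eta\delta$. This condition defines an open subset of $\mathbb R^p$. By Fubini's theorem, the union over $j$ of these sets meets the cube in at most the stated measure.

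Let $a$ lie outside this union. The function $G(b)=\Gamma(a+b)-\Gamma(a)-b^T\bar v$ is convex and nonnegative, so $G(\pm te_j)\le D_j(a,t)\le t^2/(4p\eta)$. Convexity gives

$$G(b)\le\frac1p\sum_{j=1}^pG(pb_je_j)\le\frac{|b|^2}{4\eta}.$$

On the other hand, the definition of $\Gamma$ gives, for $v\in Q$,

$$G(b)\ge b^T(v-\bar v)-\Phi_a(v)+\Phi_a(\bar v).$$

The choice $b=2\eta(v-\bar v)$ yields (13). $\square$

**Proof of Proposition 1.** We may increase $\kappa$ so that $\kappa\ge1$ and then divide $J$ and $a$ by $\kappa$. This changes only the constants, so we assume $\kappa=1$ and $\nu\le1$. Let $\varphi=J+\frac12|\Pi\,\cdot\,|^2$ and

$$\Psi(u,v)=\varphi(u)-v^T\Pi u+\tfrac12|v-a|^2=J_a(u)+\tfrac12|v-a-\Pi u|^2.$$

By strong convexity, $\Psi(\cdot,v)$ has a unique minimizer $u(v)$. It does not depend on $a$ and is $1/\nu$-Lipschitz in $v$. The minimal value $F_a(v)=\Psi(u(v),v)$ has gradient $v-a-\Pi u(v)$. Up to an additive constant, $F_a$ is therefore of the form $\Phi_a$ in Lemma 5, with $L_\Phi=1+1/\nu$. With the notation $v_u=a+\Pi u$, we have

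$$J_a(u(v))\le F_a(v),\qquad J_a(u)=\Psi(u,v_u)\ge F_a(v_u)+\tfrac\nu2\|u-u(v_u)\|^2.\tag{14}$$

All points $v_u$ with $a\in[-1,1]^p$ and $u\in\operatorname{dom}J$ lie in the ball of radius $M+\sqrt p$. Cover it by $O(\delta^{-p})$ balls of radius $\delta$, and let $Q_i$ be the concentric closed balls of radius $2\delta$. Let $\mathcal E$ be the union of the exceptional sets that Lemma 5 gives for the $Q_i$. The powers of $\delta$ cancel, so $\mathcal E$ has measure at most $K_2\eta$.

Now fix $a\notin\mathcal E$ and $u\in\operatorname{dom}J$. If $\|u-u(v_u)\|\ge\delta$, let $\bar u$ be the point at distance $\delta$ from $u$ on the segment to $u(v_u)$. Convexity of $\Psi(\cdot,v_u)$ and (14) give

$$J_a(\bar u)\le\Psi(\bar u,v_u)\le J_a(u)-\nu\delta^2/2,$$

which implies (12a).

Otherwise choose $Q_i$ with center within $\delta$ of $v_u$. Let $\bar v\in Q_i$ satisfy (13), and put $\bar u=u(\bar v)$. Then $\|\bar u-u\|\le(1+3/\nu)\delta$. If $\|z-u\|\le\delta$, then $v_z\in Q_i$, and (13) and (14) yield

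$$J_a(z)\ge J_a(\bar u)+\eta|v_z-\bar v|^2+\tfrac\nu2\|z-u(v_z)\|^2\ge J_a(\bar u)+\tfrac14\eta\nu^2\|z-\bar u\|^2.$$

The last step uses $\|z-\bar u\|\le\|z-u(v_z)\|+|v_z-\bar v|/\nu$. This proves (12b). $\square$

## 5. Global convergence for tilted problems

### 5.1. Mesh independence in optimal control

Let $D$ be a bounded open set in dimension at most three. Let $V=H_0^1(D)$ with norm $\|\nabla w\|_{L^2}$, and denote the dual norm by $\|\cdot\|_{-1}$. Consider

$$\min\ g(w)+\tfrac{\nu_0}2\|u\|_{L^2}^2\quad\text{subject to}\quad\int_D(\nabla w\cdot\nabla\chi+w^3\chi-u\chi)=0\quad\text{for all }\chi\in W,\tag{15}$$

with state $w\in W$ and $\nu_0>0$. The function $g:V\to\mathbb R$ is of class $C^3$ and is bounded, together with its first three derivatives, on bounded sets. It may be a tracking functional, but it need not be convex.

The Galerkin space $W$ is any nonzero closed subspace of $V$, including $V$ itself. We fix $M>0$ and treat two formulations. In both, $x=(x_1,x_2)$ and $C=\{x:x_2\in U_{\rm ad}\}$, where $U_{\rm ad}$ is a nonempty closed convex subset of the ball of radius $M$ in $L^2(D)$.

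**Control constraints.** Here $x=(w,u)\in W\times L^2(D)$, and $c(x)\in W^*$ is the residual in (15). The set $U_{\rm ad}$ may impose pointwise bounds and may lie in a discrete control space.

**State constraints.** Let $U_W$ be the $L^2$-closure of $W$, with orthogonal projection $P_W$. Let $G_W:L^2(D)\to W$ be the Galerkin solution operator of the Poisson equation. We represent the state as $w=G_Wb$ and take

$$x=(u,b)\in U_W\times U_W,\qquad c(x)=u-b-P_W\big((G_Wb)^3\big)\in U_W.$$

The set $U_{\rm ad}\subset U_W$ may impose pointwise bounds on $G_Wb$, in addition to $\|b\|_{L^2}\le M$. No Slater point is required.

In both formulations $Y(x)=-\partial_1c(x)^{-*}\nabla_1f(x)$. Let $\phi_1,\phi_2,\dots$ be $L^2$-orthonormal Dirichlet eigenfunctions, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. The tilted objective is

$$f_a(x)=f(x)-a^T\Pi x_2,\qquad\Pi x_2=(\langle x_2,\phi_i\rangle)_{i=1}^p.$$

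**Theorem 2.** *There are $p\in\mathbb N$ and $K_3>0$, depending only on $D,g,\nu_0,M$ and the parameters of Algorithm 1, with the following property. Choose either formulation, any $W$ and $U_{\rm ad}$, and $\alpha,\tau\in(0,1]$. Let $a$ be uniformly distributed on $[-\tau,\tau]^p$.*

*With probability at least $1-\alpha$, every run of Algorithm 1 for $f_a$ converges q-quadratically, or finitely, to a local minimizer $\bar x$ with quadratic growth. Moreover, for all $0<\varepsilon\le1/2$,*

$$\|x_k-\bar x\|\le\varepsilon\quad\text{whenever}\quad k\ge K_3(\alpha\tau^p)^{-14}+\log_2\log_2(1/\varepsilon).\tag{16}$$

*Restoration can always be carried out by solving $c(x)=0$ for $x_1$.*

*Proof.* All constants in this proof are independent of $W$, $U_{\rm ad}$, $\alpha$ and $\tau$.

*Smoothness and regularity.* Since $V\subset L^6(D)$ and $\|G_Wb\|_V\le\|b\|_{-1}$, the map $c$ is a cubic polynomial whose multilinear parts are uniformly bounded. The operator $\partial_1c(x)$ has an inverse of norm at most one. For control constraints this follows from $3w^2\ge0$ and the Lax–Milgram lemma. For state constraints the operator is the identity.

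The equation $c(x)=0$ has a unique solution $x_1$ for each $x_2$. It minimizes a strictly convex coercive energy in the first formulation, and it is explicit in the second. Write $\mathbf x(x_2)$ for the resulting point. For $x_2\in U_{\rm ad}$ it is acceptable to every filter, and all its subproblems are compatible. This proves the assertion on restoration.

All iterates lie in $X=\{x\in C:\theta(x)\le\theta_{\max}\}$. This set is uniformly bounded. In the first formulation, testing with $\chi=w$ gives $\|w\|_V\le h(x)+\|u\|_{-1}$. In the second, $\|u\|\le h(x)+M+KM^3$. Assumptions (A1) and (A2) therefore hold on a large ball $\Omega$, with

$$R(x)\zeta=(\partial_1c(x)^{-1}\zeta,\,0).$$

By the implicit function theorem, $\mathbf x$ is smooth and has a uniform Lipschitz constant $L_{\mathbf x}\ge1$ on $U_{\rm ad}$.

*Solvability of the subproblems.* For a step $s$, let $s_u$ and $s_w$ be the increments of control and state. The form $\langle B(x)s,s\rangle$ is the sum of $\nu_0\|s_u\|^2$ and a uniformly bounded quadratic form in $s_w\in V$. On solutions of the linearized equation, $s_w$ is an affine function of $s_2$ that is $1$-Lipschitz from $\|\cdot\|_{-1}$ to $V$. The embedding $L^2(D)\subset V^*$ is compact. Hence the objective of the subproblem is weakly lower semicontinuous on its feasible set, which is bounded, closed and convex. This gives (A3).

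*Finite rank.* Let $j(x_2)=f(\mathbf x(x_2))$. For $x_2\in U_{\rm ad}$ we have $j''(x_2)[d,d]=\langle Bs,s\rangle$, where $As=0$, $s_2=d$, and $A$, $B$ are evaluated at $\mathbf x(x_2)$. Here $\|s_w\|_V\le\|d\|_{-1}$. The control increment is $s_u=d$ in the first formulation and $s_u=d+3P_W(w^2s_w)$ in the second. In both cases

$$j''(x_2)[d,d]\ge\tfrac{\nu_0}2\|d\|^2-K\|d\|_{-1}^2.$$

Furthermore,

$$\|d\|_{-1}^2\le\lambda_1^{-1}|\Pi d|^2+\lambda_{p+1}^{-1}\|d\|^2.$$

Choose $p$ with $K/\lambda_{p+1}\le\nu_0/4$. Then Proposition 1 applies to the sum $J$ of $j$ and the indicator function of $U_{\rm ad}$, with $\kappa=K/\lambda_1$ and $\nu=\nu_0/4$.

*Choice of the scale.* Increase $L$ so that (A1) and (A2) hold for every $f_a$ with $a\in[-1,1]^p$, and so that $L\ge4K_2L_{\mathbf x}$. This fixes the constant $c_0$ of Theorem 1, which we may take to be at most $1/4$. Put

$$\eta=\frac{\alpha\tau^p}{K_2},\qquad\mu=\frac{\eta}{K_2L_{\mathbf x}^2},\qquad r=c_0\mu^2,\qquad\delta=4r.$$

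The exceptional set of Proposition 1 has probability at most $K_2\eta/(2\tau)^p\le\alpha$. On $U_{\rm ad}$ we have

$$\|x_2-x_2'\|\le\|\mathbf x(x_2)-\mathbf x(x_2')\|\le L_{\mathbf x}\|x_2-x_2'\|.$$

For all other $a$, therefore, (12a) implies (4a) and (12b) implies (4b). Thus (A4) holds, and Theorem 1 gives (16), since $r^{-7}$ is a constant multiple of $(\alpha\tau^p)^{-14}$. $\square$

*Remark 2.* One tilt can be used for a whole sequence of spaces $W_1,W_2,\dots$. Take $\alpha_j=j^{-15/14}$ and apply the Borel–Cantelli lemma. Almost surely, for all large $j$, the global phase on $W_j$ lasts $O(j^{15})$ iterations, however fast the dimensions grow.

### 5.2. Nonlinear programs

We return to the problem class of [24],

$$\min\ f(u)-a^Tu\quad\text{subject to}\quad c_E(u)=0,\quad c_I(u)\le0,\qquad u\in\mathbb R^n.\tag{17}$$

We write it in the form (P) with $x=(u,t)$, $C=\{t\ge0\}$ and $c(x)=(c_E(u),c_I(u)+t)$. Let $A_u$ be the Jacobian of $(c_E,c_I)$, and define

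$$\lambda(x)=\lambda_{\min}\big(A_uA_u^T+\operatorname{diag}(0,t)\big),\qquad\Sigma(x)=\operatorname{diag}\big(I_n,(t-\lambda(x)/2)^+\big).$$

Where $\lambda(x)>0$, put $R=\Sigma A^T(A\Sigma A^T)^{-1}$. This is well defined because $A\Sigma A^T\succeq(\lambda/2)I$. With $f_a$ the objective of (17), let

$$Y(x)=-R(x)^T\nabla f_a(x)\ \text{ if }\lambda(x)>h(x),\qquad Y(x)=0\ \text{ otherwise}.\tag{18}$$

This is a variant of the multiplier function of Glad and Polak [15].

**Theorem 3.** *Let $f,c_E,c_I$ be of class $C^3$. Let the feasible set of (17) be nonempty and compact, with linearly independent active constraint gradients at each of its points. For almost every $a\in[-1,1]^n$, every bounded run of Algorithm 1 with the multipliers (18) converges q-quadratically, or finitely, to a local minimizer with quadratic growth.*

*For the runs in any fixed bounded set $X$, the probabilistic bound (16) holds with $p=n$ and a constant $K_3$ depending on the problem, on $X$ and on the parameters.*

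*Proof.* Fix $X$ and a large ball $\Omega$. Linear independence gives $\lambda>0$ on $\mathcal M$. By compactness, $\max\{\lambda,h\}\ge\lambda_0>0$ on $C\cap\overline\Omega$. Hence $Y$ is bounded there. For large $L$ we have $\lambda\ge\lambda_0>h$ on $T$, so $R$ and $Y$ are bounded and Lipschitz on $T$.

The vectors in the range of $R(x)$ have a zero in every slack component with $t_i\le\lambda_0/2$. The last part of (A2) therefore holds for large $L$. Thus (A1)–(A3) hold uniformly in $a$.

Let $Q\subset\mathbb R^n$ be a closed ball containing the feasible set of (17), and let $v(u)=\|c_E(u)\|_1+\|c_I(u)^+\|_1$. For $u\in Q$, let $u'$ be a nearest feasible point. We have $|u-u'|\le Kv(u)$. Near a feasible point this follows by taking the active constraint functions as local coordinates, and it extends to $Q$ by compactness.

Define $J=f+\varrho v$ on $Q$ and $J=\infty$ elsewhere. For large $\varrho$,

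$$J_a(u)\ge J_a(u')+|u-u'|\quad\text{for all } u\in Q,\ a\in[-1,1]^n.\tag{19}$$

Each summand of $v$ is a maximum of two $C^2$ functions. Hence $J+\frac\kappa2|\cdot|^2$ is strongly convex for large $\kappa$.

Apply Proposition 1 with $\Pi=I$ at a feasible point $u$, with $K_2\delta\le1$. The resulting $\bar u$ satisfies $|\bar u-\bar u'|\le|\bar u-u|\le K_2\delta\le1$. By (19), inequality (12a) remains true with $\bar u'$ in place of $\bar u$. Inequality (12b) remains true with half the growth constant, because

$$\tfrac12|z-\bar u'|^2\le|z-\bar u|^2+|\bar u-\bar u'|.$$

Also $|\bar u'-u|\le2K_2\delta$.

The map $u\mapsto(u,-c_I(u))$ is bi-Lipschitz from the feasible set of (17) onto $\mathcal M$. After adjusting the constants, the last step in the proof of Theorem 2 gives (A4) and (16). Finally, take $\tau=1$, let $\alpha\to0$, and exhaust $C$ by countably many bounded sets $X$. This proves the assertion for almost every $a$. $\square$

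## 6. Conclusions

For the modified Lagrangian filter method, the global and local theories join into one estimate. Under (A1)–(A4), a filter entry with very small infeasibility is created only when the run has been captured by a minimizer. Earlier entries and the choices made during restoration can therefore delay quadratic convergence only for a bounded time. A random tilt in finitely many directions provides the required nondegeneracy, with constants that are independent of the discretization for the control problems of section 5.1.

We have not optimized the exponents 7 and 14, and $p$ may be large when $\nu_0$ is small. Two questions remain open. The first is whether comparable bounds hold when the subproblems are solved only locally. The second is whether, for almost every fixed tilt, one bound holds on all sufficiently fine meshes simultaneously.
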